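# Stability versus Accuracy for Entangled Single-Sample Gaussians in the Subset-of-Signals Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the subset-of-signals model, one sample is drawn from each of $n$ Gaussians that share a mean, and at least $m$ of the unknown variances are at most 1. Liang and Yuan showed that iterative truncation estimates the mean with error $O(\sqrt{n\ln n}/m)$. Their lower bound is polynomially smaller, and later estimators reach it up to logarithms. This paper shows that the gap between the two bounds is the cost of numerical stability.

Call an estimator $\Lambda$-stable if moving every sample by at most $\eta$ moves the output by at most $\Lambda\eta$. Iterative truncation is 1-stable. We prove that the minimax error of $\Lambda$-stable estimators is infinite when $\Lambda m\ll\sqrt n$. When $\Lambda m\gg\sqrt n$, it is of order $\sqrt n/(\Lambda m)$ plus the unconstrained rate. We also find the sharp threshold and the sharp constant: before the unconstrained rate is reached, the best possible improvement over the median is the factor $\Lambda+\sqrt{\Lambda^2-1}$. As a consequence, we obtain the minimax rate over all estimators when the samples are slightly perturbed. Finally, when the signals are selected independently, iterative truncation with a suitable width is exactly minimax among monotone estimators, at every sample size and for an explicit range of error tolerances.

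## 1 Introduction

This work studies how well-conditioned an accurate estimator of the mean of entangled single-sample Gaussians can be. We use the subset-of-signals model of Liang and Yuan (2020), in which $m$ accurate samples are hidden among $n$ samples of arbitrary quality.

Liang and Yuan proved that iterative truncation has error $O(\sqrt{n\ln n}/m)$ once $m\gtrsim\sqrt{n\ln n}$. Their lower bound leaves room for vanishing error already at $m\gg n^{1/4}$. Compton and Valiant (2024) showed that the lower bound is correct up to logarithms, using an estimator that compares sample counts in neighboring intervals.

Two questions remain, one theoretical and one practical. The theoretical question is why truncation, the median and other classical estimators all stop at $\sqrt n/m$. The practical question is whether the better rate survives a small miscalibration of the measurements. If each sample is off by at most $\eta$, the classical estimators move by at most $\eta$. An estimator based on small differences between large counts has no such guarantee.

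We answer both questions by determining the minimax error under a bound $\Lambda$ on the Lipschitz constant of the estimator. The upper bound of Liang and Yuan is optimal at $\Lambda=1$. Reaching the unconstrained rate requires
$$\Lambda\gtrsim\max\{(n/m)^{1/3},\ \sqrt n/m\},$$
and this order of $\Lambda$ suffices.

### 1.1 Main Results

**Problem Setup.** We observe independent $x_i\sim\mathcal N(\mu^\star,\sigma_i^2)$ for $i=1,\dots,n$, with $n\ge2$. The vector $\sigma\in(0,\infty)^n$ is *admissible* if at least $m$ of its entries are at most 1. For an estimator $T$, let
$$\mathrm{fail}(T,\Delta)=\sup_{\mu^\star,\ \sigma\text{ admissible}}\Pr[\,|T(x)-\mu^\star|>\Delta\,].$$
For $\Lambda\ge1$, we call $T$ *$\Lambda$-stable* if $|T(x)-T(y)|\le\Lambda\|x-y\|_\infty$ for all $x,y$. Let $R_\alpha(n,m,\Lambda)$ be the infimum of the $\Delta$ for which some $\Lambda$-stable $T$ has $\mathrm{fail}(T,\Delta)\le\alpha$.

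We call $T$ *monotone* if it is nondecreasing in every sample. A randomized estimator is stable, or monotone, if it is so for each value of its seed. Every monotone translation-equivariant estimator is 1-stable, because $x\le y+\eta\mathbf 1$ gives $T(x)\le T(y)+\eta$ (Crandall and Tartar, 1980). This covers the median, trimmed means, the Hodges–Lehmann estimator and convex M-estimators.

Iterative truncation, with a given initialization and given widths, is also 1-stable. Each step replaces $\mu$ by the average of $\mathrm{median}(x_i,\mu-\delta,\mu+\delta)$, so the claim follows by induction.

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let $\kappa(t)=2\Phi(t)-1$. The symbols $\lesssim,\gtrsim,\simeq$ hide absolute constants. With $a=\sqrt n/m^2$, define
$$r=\begin{cases}a^{1/3}=(n/m^4)^{1/6},& m\ge n^{1/4},\\ a\ln(ea),& m<n^{1/4}.\end{cases}$$
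This will be the unconstrained rate, and $r\ge n^{-1/2}$. The effect of stability is described by
$$g(b,\eta)=\kappa(b)\Big(1+\frac b\eta\Big),\qquad \gamma(\Lambda,\Delta)=\inf_{\eta>0}\ g\Big(\Delta+\frac{\Lambda-1}{2}\eta,\ \eta\Big).$$
Up to constants, $\gamma(\Lambda,\Delta)$ equals $\Lambda\min\{\Delta,1\}$ (Lemma 12).

**Upper bound.**

**Theorem 1.** *For every $z>0$ and $\varepsilon\in(0,1)$ there is $C$ with the following property. If $m\ge C\ln n$, $\Delta\ge Cr$ and $m\gamma(\Lambda,\Delta)\ge(1+\varepsilon)z\sqrt n$, then some $\Lambda$-stable $T$ has $\mathrm{fail}(T,\Delta)\le2\Phi(-z)+\varepsilon$.*

**Lower bound.**

**Theorem 2.** *In (a), $C$ depends on $z>0$ and $\varepsilon\in(0,1)$. In (b) and (c), $c,C>0$ are absolute constants.*

- *(a) If $C\le m\le n/C$, $\Delta\ge C/\sqrt n$ and $m\gamma(\Lambda,\Delta)\le(1-\varepsilon)z\sqrt n$, then every $\Lambda$-stable $T$ has $\mathrm{fail}(T,\Delta)\ge2\Phi(-z)-\varepsilon$.*
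- *(b) If $m\ge C\ln n$ and a $\Lambda$-stable $T$ has $\mathrm{fail}(T,\Delta)\le1/n$, then $\Lambda m\min\{\Delta,1\}\ge c\sqrt{n\ln n}$.*
- *(c) If $m\ge C$, then every estimator has $\mathrm{fail}(T,cr)>1/4$.*

Liang and Yuan prove error $O(\sqrt{n\ln n}/m)$ with probability $1-1/n$, for $m\gtrsim\sqrt{n\ln n}$. By part (b), no $O(1)$-stable estimator improves the order of either the error or the range of $m$.

Part (a) matches Theorem 1. For $\ln n\ll m\ll n$ and $\Delta\gg r$, the smallest failure probability of a $\Lambda$-stable estimator is
$$2\Phi\Big(-\frac{m}{\sqrt n}\,\gamma(\Lambda,\Delta)\Big)+o(1).$$

**Consequences.** The following corollaries are derived in Appendix C.

**Corollary 3 (rates).** *There are absolute constants $c,C>0$ such that, for $m\ge C\ln n$,*
$$R_{1/4}(n,m,\Lambda)=\infty\ \text{ if }\Lambda m\le c\sqrt n,\qquad R_{1/4}(n,m,\Lambda)\simeq\frac{\sqrt n}{\Lambda m}+r\ \text{ if }\Lambda m\ge C\sqrt n.$$

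**Corollary 4 (constants).** *Fix $\alpha\in(0,1)$ and put $z=\Phi^{-1}(1-\alpha/2)$. Let $n\to\infty$ with $\ln n\ll m\ll n$, and let $\Lambda$ depend on $n$.*

- *(a) Suppose $(\Lambda+1)m/(2\sqrt n)\to\zeta\in[0,\infty]$. Then $R_\alpha$ is eventually infinite if $\zeta<z$, and eventually finite if $\zeta>z$.*
- *(b) If $\sqrt n/m\ll\Lambda\ll(n/m)^{1/3}$, then*
$$R_\alpha(n,m,\Lambda)=(1+o(1))\,\frac{z\sqrt{\pi/2}}{\Lambda+\sqrt{\Lambda^2-1}}\cdot\frac{\sqrt n}{m}.$$

The next result places no restriction on the estimator.

**Corollary 5 (perturbed data).** *Let $m\ge C\ln n$ for a large absolute constant $C$. Suppose an adversary may move every sample by at most $\xi$. The minimax error over all estimators, at failure probability $1/4$, is of order*
$$r+\xi+\Big(\frac{\xi\sqrt n}{m}\Big)^{1/2}+\frac{\xi\sqrt n}{m}.$$
*The lower bound holds even if the adversary only applies one fixed, unknown, increasing map to all the samples.*

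At $\xi=\min\{1,\sqrt n/m\}$ this rate is $\sqrt n/m$. A miscalibration no larger than the noise allowed on one good sample therefore removes the whole improvement over $\sqrt n/m$.

**Exact optimality of truncation.** For monotone estimators there is a result with no error term. In the *independent-signals model* with parameter $p\in(0,1)$, each index is marked independently with probability $p$. An adversary then chooses the variances, subject to $\sigma_i\le1$ on marked indices. The lower bound of Liang and Yuan also selects its signals this way.

**Theorem 6.** *Let $\Delta\ge p/(1-p)$, and let $\delta$ maximize*
$$\frac{p\,\Phi(\Delta-t)+(1-p)/2}{p\,\Phi(-\Delta-t)+(1-p)/2}$$
*over $t\in\mathbb R$. Then $0<\delta\le p/(1-p)$. Let $\hat\mu$ be the limit of iterative truncation with width $\delta$, started from $\min_ix_i$ or $\max_ix_i$ according to a fair coin. For every $n$, in the independent-signals model, $\hat\mu$ minimizes the worst-case value of $\Pr[|T-\mu^\star|>\Delta]$ among all randomized monotone estimators $T$.*

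## 2 Related Work

**Entangled distributions.** Chierichetti et al. (2014) introduced the problem. Pensia et al. (2019) and Devroye et al. (2023) analyzed combinations of median and modal estimators. Liang and Yuan (2020) proposed the subset-of-signals model and proved the lower bounds $(n/m^4)^{1/2}$ and $(n/m^4)^{1/6}$. Compton and Valiant (2024) matched these up to polylogarithmic factors. Han et al. (2026) did so with a profile likelihood estimator, and Diakonikolas et al. (2025) treated high dimensions. Our Theorems 1 and 2(c) also fix the logarithmic factors in the unconstrained rate, which we need for the trade-off to be tight at large $\Lambda$.

**Limits of classical estimators.** The closest barrier we know is due to Compton and Schramm (2026). They show that convex M-estimators cannot exactly recover a $d$-dimensional regression vector from $m\ll\sqrt{dn}$ noiseless samples hidden among noisy ones. Feng et al. (2024) find the asymptotically best convex M-estimator for a fixed noise distribution. Our results concern location in one dimension, but they assume nothing about the form of the estimator and are tight for each $\Lambda$.

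The proof of Theorem 6 adapts the least favorable pairs and the randomized estimator of Huber (1965, 1968). Huber's pairs arise from asymmetric contamination. Our noise is symmetric, and it is the monotonicity of the estimator that lets us use such a pair.

**Stability.** Sensitivity to small shifts of the observations goes back to Hampel (1974). Chakraborty et al. (2026) and Iverson et al. (2026) study accuracy under stability to the replacement of samples. That is a different constraint from moving all samples slightly. Chao and Dobriban (2023) study minimax estimation under Wasserstein perturbations of identically distributed data.

## 3 Upper Bound

A stable estimator must give close answers on close data sets. We therefore look for a set $G$ of typical samples with mean zero, such that two distant translates of $G$ stay far apart in $\ell_\infty$. The extension formula of McShane (1934) then gives an estimator. Lipschitz extensions are used in a similar way in differential privacy (Kasiviswanathan et al., 2013).

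For an interval $J$, let $N_x(J)=\#\{i:x_i\in J\}$ and $F_\sigma(J)=\sum_i\Pr[\mathcal N(0,\sigma_i^2)\in J]$. For $t\ge0$, write $F_\sigma(t)=F_\sigma([0,t])$. This function is concave, and $F_\sigma(t)\ge m\kappa(t)/2$ for admissible $\sigma$.

Fix $z$ and $\varepsilon$, and let $C_0=C_0(z,\varepsilon)$ be large. Set
$$\omega=\frac{\varepsilon}{25},\qquad W=\sqrt{2\ln(1/\omega)},\qquad \rho=C_0r,\qquad \tau=\omega m\kappa(\rho),$$
$$\beta=\min\Big\{\omega,\frac{\tau\rho}{4Wz\sqrt n}\Big\},\qquad U=2\tau+2z\sqrt n\Big(2+\frac2\omega+\frac W\rho\Big).$$
Let $G$ consist of the $x\in\mathbb R^n$ that satisfy two conditions.

- **(G1)** Both $N_x((-\infty,0))$ and $N_x((0,\infty))$ are at least $(n-z\sqrt n)/2$.
- **(G2)** For some admissible $\sigma$, every interval $J\subseteq\{t:F_\sigma(|t|)\le U\}$ satisfies $|N_x(J)-F_\sigma(J)|\le\beta F_\sigma(J)+\tau$.

Note that $G=-G$. The estimator is
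$$T(x)=\Delta+\inf_{\nu\in\mathbb R}\big\{\nu+\Lambda\,\mathrm{dist}_\infty(x-\nu\mathbf 1,G)\big\}.\tag{1}$$
We show that it has the guarantee of Theorem 1.

**Remark.** The estimator uses $m$, as does the algorithm of Liang and Yuan. Its purpose is to show that the lower bound is tight, and we make no claim about its running time.

**Remark.** Comparing the counts in an interval and in its mirror image is the idea behind the balance tests of Compton and Valiant (2024). Here the mirror image must be enlarged to allow for the perturbation. Noisy samples falling in the enlargement hurt the comparison, but the same samples help the median. Lemma 8 weights the two statistics so that these effects cancel.

### 3.1 Proof of Theorem 1

We need a concentration bound and a bound on expected counts. Both are proved in Appendix A.

**Lemma 7.** *If $C_0$ and then $C$ are large enough and $m\ge C\ln n$, then $\Pr[x-\mu^\star\mathbf 1\notin G]\le2\Phi(-z)+\varepsilon$ for every admissible $\sigma$.*

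**Lemma 8.** *For $b,\eta>0$, let $w=\min\{b,W\}$, $I=[-W,w]$ and $J=[2b-w,\,2b+2\eta+W]$. For every admissible $\sigma$,*
$$2F_\sigma(b)+\frac b\eta\big(F_\sigma(I)-F_\sigma(J)\big)\ge(1-\omega)^2\,m\,g(b,\eta).$$

We can now separate the translates of $G$.

**Lemma 9.** *Suppose $x-\mu\mathbf 1\in G$, $y-\nu\mathbf 1\in G$ and $\|x-y\|_\infty\le\eta$, where $\eta>0$. If $|\nu-\mu|=2b+\eta$ with $b\ge\rho$, then $m\,g(b,\eta)<(1+\varepsilon)z\sqrt n$.*

*Proof.* We may assume $\mu=0$ and $\nu=2b+\eta$. Put $x'=\nu\mathbf 1-y\in G$. Then
$$2b\le x_i+x_i'\le2b+2\eta\quad\text{for all }i.\tag{2}$$
Let $F$ and $F'$ be the measures that (G2) provides for $x$ and $x'$. Write $S=F(b)+F'(b)$ and $g=g(b,\eta)$.

By (2), $x_i$ and $x_i'$ cannot both be below $b$. Together with (G1), this gives
$$N_x([0,b))+N_{x'}([0,b))\le z\sqrt n.\tag{3}$$
If $F(b)>U$, choose $t<b$ with $F(t)=U$. Then (G2) gives $N_x([0,t))\ge U/2-\tau>z\sqrt n$, which contradicts (3). So (G2) applies to $[0,b)$.

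Since $\tau\le\omega m\kappa(b)\le2\omega F(b)$, we get $N_x([0,b))\ge(1-3\omega)F(b)$. The same holds for $x'$. Hence
$$m\kappa(b)\le S\le\frac{z\sqrt n}{1-3\omega}\le2z\sqrt n.\tag{4}$$

**Case 1: $\eta>b/\omega$.** Then $mg\le(1+\omega)m\kappa(b)\le(1+\omega)S$.

**Case 2: $\eta\le b/\omega$.** Take $I$ and $J$ from Lemma 8. By concavity and (4),
$$F(2b+2\eta+W)\le(2+2/\omega+W/\rho)F(b)\le U.$$
So (G2) applies to both intervals, and
$$N_x(I)-N_x(J)\ge(1-\beta)\big(F(I)-F(J)\big)-2\beta F(J)-2\tau.$$
The interval $J$ lies in $[b,\infty)$, where $F$ has density at most $F(b)/b$. Its length is at most $2\eta+2W$. By (4) and the choice of $\beta$,
$$2\beta F(J)\le4\omega\frac\eta bF(b)+2\tau.$$
The same bounds hold for $x'$.

By (2), $x_i\in I$ implies $x_i'\in J$, and $x_i'\in I$ implies $x_i\in J$. Therefore $N_x(I)-N_x(J)+N_{x'}(I)-N_{x'}(J)\le0$. With $E=F(I)-F(J)+F'(I)-F'(J)$, we obtain
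$$(1-\beta)E\le4\omega\frac\eta bS+8\tau.$$
Average Lemma 8 over $F$ and $F'$, and use $\tau b/\eta\le\omega mg$. This gives
$$(1-\omega)^2mg\le S+\frac b{2\eta}E\le S+\frac{2\omega S+4\omega mg}{1-\omega}.$$

In both cases $(1-7\omega)mg\le(1+\omega)S$. By (4), $mg\le z\sqrt n/(1-11\omega)<(1+\varepsilon)z\sqrt n$. ∎

To finish the proof of Theorem 1, take $C\ge C_0$, so that $\Delta\ge\rho$. We may assume $2\Phi(-z)+\varepsilon<1$, and then $G$ is nonempty by Lemma 7. We claim that
$$|\mu-\nu|\le2\Delta+\Lambda\|x-y\|_\infty\quad\text{whenever }x-\mu\mathbf 1\in G\text{ and }y-\nu\mathbf 1\in G.\tag{5}$$
If not, choose $\eta>\|x-y\|_\infty$ with $|\mu-\nu|>2\Delta+\Lambda\eta$. Then $b=(|\mu-\nu|-\eta)/2$ exceeds $\Delta+(\Lambda-1)\eta/2$. As $g$ increases in $b$, we have $mg(b,\eta)\ge m\gamma(\Lambda,\Delta)\ge(1+\varepsilon)z\sqrt n$. This contradicts Lemma 9.

Now suppose $x-\mu^\star\mathbf 1\in G$. Taking $\nu=\mu^\star$ in (1) gives $T(x)\le\mu^\star+\Delta$, and (5) gives $T(x)\ge\mu^\star-\Delta$. So $T$ is an infimum of $\Lambda$-Lipschitz functions that is finite at some point, and hence is $\Lambda$-stable. Lemma 7 bounds its failure probability. ∎

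## 4 Lower Bound

We now prove Theorems 2 and 6. As in Chierichetti et al. (2014) and Liang and Yuan (2020), the variances are drawn independently from a prior. The signals then form a narrow bump on a wide background of noisy samples.

The new step is that the bump can be moved a long way while no sample moves far. Samples in the old bump merge into the background, the background between the two locations shifts slightly, and background samples gather to form the new bump. A stable estimator cannot follow this motion.

**Remark.** We use a Laplace background, whose Fisher information is smallest among densities with a given height at the center. This choice gives the sharp constants. It is allowed because the Laplace law is a Gaussian scale mixture (Andrews and Mallows, 1974).

### 4.1 Proof of Theorem 2

Let $\mathrm{Lap}(\theta,s)$ have density $e^{-|t-\theta|/s}/(2s)$. We will use
$$\mathrm{KL}\big(\mathrm{Lap}(0,s)\,\|\,\mathrm{Lap}(\theta,s)\big)=\frac{|\theta|}s+e^{-|\theta|/s}-1\le\frac{\theta^2}{2s^2}.\tag{6}$$
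Independently for each $i$, set $\sigma_i=1$ with probability $p$. Otherwise let $\sigma_i^2$ be exponential with mean $2s^2$. When $\mu^\star=\theta$, the samples are then i.i.d. from
$$P_\theta=p\,\mathcal N(\theta,1)+(1-p)\,\mathrm{Lap}(\theta,s).$$
Let $M_\theta$ be the law of $x$ conditioned on $\sigma$ being admissible. Then
$$\mathrm{TV}(M_\theta,P_\theta^n)\le\Pr[\mathrm{Bin}(n,p)<m].\tag{7}$$

**Lemma 10.** *Let $b,\eta>0$ and $h=2(b+\eta)/s$. Suppose*
$$(1-p)\,\frac h2\,e^{-h-1/(2s^2)}\ge p\,g(b,\eta).\tag{8}$$
*Then there is an increasing map $H:\mathbb R\to\mathbb R$ with $|H(t)-t|\le\eta$ such that, when $H$ is applied to each coordinate,*
$$\mathrm{TV}\big(H(M_0),M_{2b+\eta}\big)\le\mathrm{TV}\big(\mathrm{Lap}(0,1)^n,\mathrm{Lap}(h,1)^n\big)+2\Pr[\mathrm{Bin}(n,p)<m].$$

*Proof.* Let $A$ be the distribution function of $P_0$, and let $B$ be that of $p\,\mathcal N(2b+2\eta,1)+(1-p)\mathrm{Lap}(0,s)$. Clearly $B\le A$. We claim that $B(t+2\eta)\ge A(t)$ for every $t$. The difference equals
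$$(1-p)\,\mathrm{Lap}(0,s)\big((t,t+2\eta]\big)-p\big(\Phi(t)-\Phi(t-2b)\big).$$
Let $d$ be the distance from $t$ to $[0,2b]$. No interval of length $2b$ has normal mass above $\kappa(b)$, and $\varphi(d+u)\le e^{-d^2/2}\varphi(u)$ for $u\ge0$. Hence
$$\Phi(t)-\Phi(t-2b)\le\kappa(b)e^{-d^2/2}.$$
On the other hand, $d/s\le d^2/2+1/(2s^2)$, so
$$\mathrm{Lap}(0,s)\big((t,t+2\eta]\big)\ge\frac\eta se^{-(d+2b+2\eta)/s}\ge\frac\eta se^{-h-1/(2s^2)}e^{-d^2/2}.$$
Since $\eta/s=(h/2)/(1+b/\eta)$, the claim follows from (8).

Thus $t\le B^{-1}(A(t))\le t+2\eta$. The map $H(t)=B^{-1}(A(t))-\eta$ moves points by at most $\eta$, and it sends $P_0$ to
$$p\,\mathcal N(2b+\eta,1)+(1-p)\,\mathrm{Lap}(-\eta,s).$$
This law differs from $P_{2b+\eta}$ only in the center of its Laplace component, which is shifted by $hs$. Data processing and (7) complete the proof. ∎

Choosing the parameters gives the following statement, proved in Appendix B.1.

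**Lemma 11.** *For $z>0$ and $\varepsilon\in(0,1)$ there is $C$ with the following property. Suppose $C\le m\le n/C$, $b\ge C/\sqrt n$ and $mg(b,\eta)\le(1-\varepsilon)z\sqrt n$. Then $p$ and $s$ can be chosen so that (8) holds and $\mathrm{TV}(H(M_0),M_{2b+\eta})\le1-2\Phi(-z)+\varepsilon$.*

Let $T$ be $\Lambda$-stable, let $b>\Delta+(\Lambda-1)\eta/2$, and put $D=2b+\eta$. If $T(x)\le\Delta$, then $T(H(x))\le\Delta+\Lambda\eta<D-\Delta$. Consequently
$$M_0[T>\Delta]+M_D[T<D-\Delta]\ge1-\mathrm{TV}(H(M_0),M_D).\tag{9}$$

**Part (a).** By continuity of $g$, there are $\eta$ and $b>\Delta+(\Lambda-1)\eta/2$ with $mg(b,\eta)\le(1-\varepsilon/2)z\sqrt n$. Lemma 11, applied with $\varepsilon/2$, makes the right side of (9) at least $2\Phi(-z)-\varepsilon$.

Apply (9) to the stable estimators $T(x+jD\mathbf 1)-jD$ for $j=0,\dots,K-1$, and add the results:
$$\sum_{j=0}^KM_{jD}\big[|T-jD|>\Delta\big]\ge K\big(2\Phi(-z)-\varepsilon\big).$$
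Each term is at most $\mathrm{fail}(T,\Delta)$. Letting $K\to\infty$ proves (a).

**Part (b).** We use the Bretagnolle–Huber inequality $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$. The assumption $m\ge C\ln n$ forces $n$ to be large. Put $h=\sqrt{\ln n/n}$.

Comparing the means $0$ and $3\Delta$, with all $\sigma_i=1$, gives $2/n\ge\frac12e^{-9n\Delta^2/2}$. Hence $\Delta\ge h/4$, which proves (b) when $m>n/4$.

For $m\le n/4$, take
$$p=\frac{2m}n,\qquad b=2\Delta,\qquad\eta=\frac\Delta\Lambda,\qquad s=\frac{2(b+\eta)}h\ge1.$$
The left side of (8) is at least $h/(4e)$. The right side is at most $12\Lambda(m/n)\min\{\Delta,1\}$. So (8) holds if the conclusion of (b) fails with $c=1/(48e)$.

In that case Lemma 10, (6) and the Chernoff bound show that the right side of (9) is at least $\frac12n^{-1/2}-2e^{-m/4}>2/n$. The left side is at most $2/n$, a contradiction.

**Part (c).** This part does not involve stability, and its proof is in Appendix B.2. ∎

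### 4.2 Proof of Theorem 6

Let $P_\pm$ be the law on $[-\infty,\infty]$ that gives weight $p$ to $\mathcal N(\pm\Delta,1)$ and weight $(1-p)/2$ to each of $-\infty$ and $+\infty$. The ratio in the theorem is
$$v(t)=\frac{P_+((t,\infty])}{P_-((t,\infty])}.$$
It exceeds 1 and tends to 1 at both ends, so it has a maximizer $\delta$. The first-order condition is $v(\delta)=e^{2\Delta\delta}$, so $\delta>0$. Also $2\Delta\delta\le v(\delta)-1\le2\Delta p/(1-p)$, so $\delta\le p/(1-p)\le\Delta$.

Let $\psi$ be the projection onto $[-\delta,\delta]$. For i.i.d. $X_i\sim P_-$, put $V^*=\sum_i\psi(X_i)$ and
$$\alpha^*=\Pr[V^*>0]+\Pr[V^*\ge0].$$
We show that $\alpha^*$ is the minimax value.

**Truncation achieves $\alpha^*$.** Let $V(\theta)=\sum_i\psi(x_i-\theta)$. One truncation step maps $\theta$ to $\theta+V(\theta)/n$, which is nondecreasing in $\theta$ and in $x$. The two runs therefore converge to the smallest and the largest zero of $V$, and both limits are monotone in $x$. It follows that
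$$\Pr[\hat\mu>\mu^\star+\Delta]\le\tfrac12\Pr[V(\mu^\star+\Delta)>0]+\tfrac12\Pr[V(\mu^\star+\Delta)\ge0].$$
Condition on the marks and the variances. For $t\in[-\delta,\delta)$,
$$\Pr[\psi(x_i-\mu^\star-\Delta)>t]=\Phi\big(-(t+\Delta)/\sigma_i\big).$$
This is nondecreasing in $\sigma_i$ because $\delta\le\Delta$. After averaging over the marks, $V(\mu^\star+\Delta)$ is thus stochastically smaller than $V^*$. The upper tail has probability at most $\alpha^*/2$, and the lower tail is symmetric.

**No monotone estimator does better.** Let $Q_+$ equal $e^{2\Delta\delta}P_-$ on $(\delta,\infty]$ and $P_+$ elsewhere. Let $Q_-$ be its reflection.

Since $\max v=v(\delta)=e^{2\Delta\delta}$, the measure $Q_+$ is a probability law that stochastically dominates $P_+$. Likewise $P_-$ dominates $Q_-$. Moreover $dQ_+/dQ_-=e^{2\Delta\psi}$, and $\psi$ has the same law under $Q_\pm$ as under $P_\pm$. By the Neyman–Pearson lemma, every nondecreasing $f:[-\infty,\infty]^n\to[0,1]$ satisfies
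$$\mathbb E_{P_-^n}f+\mathbb E_{P_+^n}(1-f)\ \ge\ \mathbb E_{Q_-^n}f+\mathbb E_{Q_+^n}(1-f)\ \ge\ \alpha^*.\tag{10}$$

It remains to pass to finite variances. Let $\widetilde M_\theta$ be the law of $x$ with mean $\theta$, when $\sigma_i=1$ on marked indices and $\sigma_i=s$ elsewhere. Using independent standard normals $Z_i$, transform each coordinate of $[-\infty,\infty]^n$ as follows. Project finite values onto $[-\sqrt s,\sqrt s]$, and send $\pm\infty$ to $\pm\max\{s|Z_i|,\sqrt s\}$.

This map is nondecreasing. It sends $P_\pm^n$ to a law whose total variation distance from $\widetilde M_{\pm\Delta}$ tends to 0 as $s\to\infty$. So (10) gives, uniformly over $\theta$ and monotone $T$,
$$\widetilde M_{\theta-\Delta}[T>\theta]+\widetilde M_{\theta+\Delta}[T\le\theta]\ge\alpha^*-o(1).$$
The laws $\widetilde M_\theta$ are mutually absolutely continuous, so $T$ has the same countable set of atoms under all of them. Choose a grid $\theta_0+2\Delta\mathbb Z$ that avoids these atoms, and sum along it as in part (a) above. The worst-case failure probability is then at least $\alpha^*-o(1)$. Let $s\to\infty$. ∎

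## 5 Conclusion

This work determined the trade-off between stability and accuracy in the subset-of-signals model. The guarantee of iterative truncation is optimal among estimators with a bounded Lipschitz constant, and any polynomial improvement on it requires a polynomially large one. Our constants are sharp when $\ln n\ll m\ll n$ and the error is well above $r$. Finding the constants at error of order $r$, and attaining the sharp trade-off efficiently without knowing $m$, are left open.

## References

- D. F. Andrews and C. L. Mallows. Scale mixtures of normal distributions. *J. Royal Statistical Society B*, 1974.
- A. Chakraborty, Y. Luo, and R. F. Barber. Stability and accuracy trade-offs in statistical estimation. arXiv:2601.11701, 2026.
- P. Chao and E. Dobriban. Statistical estimation under distribution shift: Wasserstein perturbations and minimax theory. arXiv preprint, 2023.
- F. Chierichetti, A. Dasgupta, R. Kumar, and S. Lattanzi. Learning entangled single-sample Gaussians. *SODA*, 2014.
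- S. Compton and T. Schramm. Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402, 2026.
- S. Compton and G. Valiant. Near-optimal mean estimation with unknown, heteroskedastic variances. *STOC*, 2024.
- M. G. Crandall and L. Tartar. Some relations between nonexpansive and order preserving mappings. *Proc. AMS*, 1980.
- L. Devroye, S. Lattanzi, G. Lugosi, and N. Zhivotovskiy. On mean estimation for heteroscedastic random variables. *Ann. Inst. H. Poincaré Probab. Statist.*, 2023.
- I. Diakonikolas, D. M. Kane, S. Liu, and T. Pittas. Entangled mean estimation in high-dimensions. arXiv:2501.05425, 2025.
- O. Y. Feng, Y.-C. Kao, M. Xu, and R. J. Samworth. Optimal convex M-estimation via score matching. arXiv preprint, 2024.
- F. R. Hampel. The influence curve and its role in robust estimation. *JASA*, 1974.
- Y. Han, A. Shetty, and J. Shkrob. An empirical Bayes perspective on heteroskedastic mean estimation. arXiv:2603.13499, 2026.
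- P. J. Huber. A robust version of the probability ratio test. *Ann. Math. Statist.*, 1965.
- P. J. Huber. Robust confidence limits. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 1968.
- V. Iverson, G. Kamath, A. Mouzakis, and A. Smith. Robust statistical estimators with bounded empirical sensitivity. arXiv:2605.21860, 2026.
- S. P. Kasiviswanathan, K. Nissim, S. Raskhodnikova, and A. Smith. Analyzing graphs with node differential privacy. *TCC*, 2013.
- Y. Liang and H. Yuan. Learning entangled single-sample Gaussians in the subset-of-signals model. *COLT*, 2020.
- E. J. McShane. Extension of range of functions. *Bull. AMS*, 1934.
- A. Pensia, V. Jog, and P.-L. Loh. Estimating location parameters in entangled single-sample distributions. arXiv:1907.03087, 2019.

## Appendix A. Proofs for Upper Bound

### A.1 Proof of Lemma 7

Take $\mu^\star=0$. The number of negative samples is $\mathrm{Bin}(n,1/2)$. For large $C$, and hence large $n$, condition (G1) fails with probability at most $2\Phi(-z)+\varepsilon/2$.

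We verify (G2) for the true $\sigma$, writing $F=F_\sigma$. The constants $c_1,C_1,C_2$ below depend only on $z$ and $\varepsilon$, and not on $C_0$.

Cut $\{t:F(|t|)\le U\}$ into consecutive cells of $F$-mass $\ell=\tau/(2\beta)$, the last possibly smaller. By the definitions of $\beta$ and $U$, the number of cells is at most $1+4\beta U/\tau\le C_1(1+\rho)$.

For a cell with left endpoint $t_0$, let $Y=\sup_t|N_x((t_0,t])-F((t_0,t])|$, where $t$ ranges over the cell. An interval $J$ meets at most $F(J)/\ell+2$ cells. If $Y\le\tau/4$ in every cell, then each contributes a deviation of at most $\tau/2$, and (G2) follows.

Let $N$ be the number of samples in a cell, and let $(Z_j)$ be an independent simple random walk. For $0<\lambda\le1/2$, symmetrization and Lévy's maximal inequality give
$$\mathbb Ee^{\lambda Y}\le\mathbb Ee^{2\lambda\max_{j\le N}|Z_j|}\le2\,\mathbb Ee^{2\lambda|Z_N|}\le4\,\mathbb Ee^{2\lambda^2N}\le4e^{\ell(e^{2\lambda^2}-1)}\le4e^{4\lambda^2\ell}.$$
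With $\lambda=\beta/16$, we get $\Pr[Y>\tau/4]\le4e^{-\beta\tau/128}$.

Since $\kappa(\rho)\ge\frac23\min\{\rho,1\}$,
$$\beta\tau\ge c_1\min\Big\{m\min\{\rho,1\},\ \frac{\min\{\rho^3,\rho\}}a\Big\}.$$
By a union bound, (G2) fails with probability at most $\varepsilon/2$ provided both terms in this minimum are at least $C_2\ln(2+\rho)$.

Consider the second term. If $a\le1$, it is at least $C_0$, while $\ln(2+\rho)\le\ln(3C_0)$. If $a>1$, it equals $C_0\ln(ea)$, while $\ln(2+\rho)\le\ln(3C_0)+2\ln a$. A large $C_0$ handles both cases.

Now consider the first term. If $\rho\le1$, it equals $C_0(m\sqrt n)^{1/3}\ge C_0$, which suffices. If $\rho>1$, it equals $m\ge C\ln n$, while $\ln(2+\rho)\le\ln(3C_0n)$. A large $C$ handles this case. ∎

### A.2 Proof of Lemma 8

Consider one sample, with law $P=\mathcal N(0,\sigma_i^2)$ and density $f$. Put $q=e^{-W^2/(2\sigma_i^2)}$ and $\kappa_i=\kappa(b/\sigma_i)=2P([0,b])$. For $t\ge0$ we have $f(t+W)\le qf(t)$.

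Split $J$ at $2b+W$ into a left part $J_0$ and a right part $J_1$. Then
$$P(J_1)\le2\eta qf(b)\le q\kappa_i\eta/b.$$

**Case 1: $b\le W$.** Here
$$P(I)-P(J_0)=\kappa_i-P([W,W+2b])\ge\kappa_i-qP([0,2b])\ge(1-q)\kappa_i.$$

**Case 2: $b>W$.** Here $P(J_0)\le P([W,3W])\le qP([0,2W])\le qP(I)$, and $P(I)=\kappa(W/\sigma_i)\ge1-q$. So $P(I)-P(J_0)\ge(1-q)^2\ge(1-q)^2\kappa_i$.

In both cases,
$$\kappa_i+\frac b\eta\big(P(I)-P(J)\big)\ge(1-q)^2\kappa_i\Big(1+\frac b\eta\Big)\ge0.$$
If $\sigma_i\le1$, then $q\le\omega$ and $\kappa_i\ge\kappa(b)$. Summing over $i$ proves the lemma. ∎

## Appendix B. Proofs for Lower Bound

### B.1 Proof of Lemma 11

Take $p=(1+\varepsilon/2)m/n$ and $s=(b+\eta)\sqrt n/z$. Then $h=2z/\sqrt n$, $s\ge C/z$, $p\le2/C$ and $n\ge C^2$.

The right side of (8) is at most $(1-\varepsilon/2)z/\sqrt n$. The left side, divided by $z/\sqrt n$, tends to 1 as $C\to\infty$. So (8) holds for large $C$. By Chebyshev's inequality, $\Pr[\mathrm{Bin}(n,p)<m]\le8/(\varepsilon^2m)$, which is also small for large $C$.

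The log-likelihood ratio of $\mathrm{Lap}(h,1)^n$ to $\mathrm{Lap}(0,1)^n$ is $\sum_i(|t_i|-|t_i-h|)$. Under the latter law, the summands are bounded by $h$, with mean $-(1+o(1))h^2/2$ and variance $(1+o(1))h^2$. The sum therefore converges in law to $\mathcal N(-2z^2,4z^2)$, and it is positive with probability tending to $\Phi(-z)$.

By symmetry, the total variation distance between the two product laws tends to $1-2\Phi(-z)$. Lemma 10 completes the proof. ∎

### B.2 Proof of Theorem 2(c)

If $m>n/4$, then $r\simeq n^{-1/2}$, and the usual two-point bound with all $\sigma_i=1$ applies. Otherwise take $p=2m/n$ and $s=\max\{1,100\sqrt nL\}$, with $L$ chosen below. Let $f_s$ be the density of $\mathrm{Lap}(0,s)$, and define
$$P_\theta'=p\,\mathcal N(\theta,1)+(1-p)\,\mathrm{Lap}(0,s).$$
For $|\theta|\le2L$, Pinsker's inequality with (6) and (7) gives
$$\mathrm{TV}\big(M_\theta,(P_\theta')^n\big)\le1/100+e^{-m/4}.$$
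Let $a_0$ be a large absolute constant, fixed in Case 2.

**Case 1: $a\le a_0$.** Put $L=c'\min\{a^{1/3},1\}$ with $c'\le1$. Since $s\ge1$ and $L\le1$,
$$n\chi^2(P_L'\,\|\,P_0')\le2np^2\int\frac{(\varphi(t-L)-\varphi(t))^2}{f_s(t)}\,dt\lesssim np^2sL^2\lesssim\frac{m^2L^2}n+\frac{L^3}a\lesssim c'^2.$$
For small $c'$ and large $m$, it follows that $\mathrm{TV}(M_0,M_L)\le1/4$. Every estimator then has $\mathrm{fail}(T,L/3)\ge3/8$, and $L\gtrsim r$.

**Case 2: $a>a_0$.** Put $L=c''a\ln a$, and let $\bar P$ be the average of $(P_\theta')^n$ over $\theta$ uniform on $[L,2L]$. For $\theta,\theta'$ in this range,
$$\int\frac{P_\theta'P_{\theta'}'}{f_s}=1-p^2+p^2\int\frac{\varphi(t-\theta)\varphi(t-\theta')}{f_s(t)}\,dt\le1+C'p^2s\,e^{-(\theta-\theta')^2/4},$$
where $C'$ is absolute. Once $L\ge1$, we have $C'np^2s=400C'c''\ln a$. Take $c''=1/(400C')$.

Using $a^u\le1+au$ for $u\in[0,1]$, and averaging over independent $\theta,\theta'$, we obtain
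$$\chi^2(\bar P\,\|\,f_s^n)\le a\,\mathbb Ee^{-(\theta-\theta')^2/4}\le\frac{2\sqrt\pi\,a}{L}=\frac{2\sqrt\pi}{c''\ln a}.$$
The same bound holds for $\theta$ uniform on $[-2L,-L]$. For large $a_0$ and $m$, the two corresponding mixtures of the laws $M_\theta$ are therefore within total variation distance $1/4$. Every estimator then has $\mathrm{fail}(T,L/2)\ge3/8$, and $L\gtrsim r$. ∎

## Appendix C. Proofs of the Corollaries

### C.1 Toolbox

**Lemma 12.** *With $\tilde\Lambda=\Lambda+\sqrt{\Lambda^2-1}$,*
$$\kappa(\Delta)\frac{\Lambda+1}2\le\gamma(\Lambda,\Delta)\le\frac{\Lambda+1}2,\qquad\frac{\kappa(4\Delta)}4\tilde\Lambda\le\gamma(\Lambda,\Delta)\le\sqrt{\frac2\pi}\,\Delta\tilde\Lambda.$$
*In particular, $\frac16\Lambda\min\{\Delta,1\}\le\gamma(\Lambda,\Delta)\le2\Lambda\min\{\Delta,1\}$.*

*Proof.* Put $k=(\Lambda-1)/2$ and $b=\Delta+k\eta$. Then $g(b,\eta)=\kappa(b)(k+1+\Delta/\eta)$. This gives the first pair of bounds, the upper one by letting $\eta\to\infty$.

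Since $4k(k+1)=\Lambda^2-1$,
$$\inf_{\eta>0}b\Big(1+\frac b\eta\Big)=\inf_{\eta>0}\Big(\frac{\Delta^2}\eta+\Lambda\Delta+k(k+1)\eta\Big)=\Delta\tilde\Lambda.$$
The second upper bound now follows from $\kappa(b)\le\sqrt{2/\pi}\,b$.

For the second lower bound, if $b\le4\Delta$, concavity gives $\kappa(b)\ge b\,\kappa(4\Delta)/(4\Delta)$. If $b>4\Delta$, then $g(b,\eta)\ge\kappa(4\Delta)(k+1)\ge\kappa(4\Delta)\tilde\Lambda/4$. ∎

### C.2 Proof of Corollary 3

For the upper bound, apply Theorem 1 and Lemma 12 with $z=2$, $\varepsilon=0.1$, and $\Delta$ a large multiple of $\sqrt n/(\Lambda m)+r$.

For the lower bounds, use Theorem 2(a) with $z=1/2$ and $\varepsilon=0.1$. Its condition on $\gamma$ is $m\gamma\le0.45\sqrt n$, and it gives failure probability above $1/2$. If $\Lambda m\le c\sqrt n$, the theorem applies to all large $\Delta$, so $R_{1/4}=\infty$.

Now let $\Lambda m\ge C\sqrt n$. Theorem 2(c) suffices unless $\sqrt n/(\Lambda m)\ge C'r$ for a large constant $C'$. In that case $r<1$, so $(n/m)^{1/3}=\sqrt n/(mr)\ge C'$. The value $\Delta=\sqrt n/(5\Lambda m)$ is at least $C'/(5\sqrt n)$ and satisfies $m\gamma\le0.4\sqrt n$. Theorem 2(a) applies to it. ∎

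### C.3 Proof of Corollary 4

For (a), combine the first pair of bounds in Lemma 12 with Theorem 2(a) or Theorem 1. Use a parameter strictly between $z$ and $\zeta$, a small $\varepsilon$, and a sufficiently large $\Delta$.

For (b), let $\Delta^*=z\sqrt{\pi/2}\,\sqrt n/(m\tilde\Lambda)$. The hypotheses imply $m\gg n^{1/4}$ and $r\ll\Delta^*\ll1$. By the second pair of bounds in Lemma 12,
$$m\gamma(\Lambda,t\Delta^*)/\sqrt n\to tz\qquad\text{for each fixed }t>0.$$
Apply Theorem 1 for $t>1$ and Theorem 2(a) for $t<1$. ∎

### C.4 Proof of Corollary 5

The case $\xi=0$ follows from Corollary 3 and Theorem 2(c). Let $\xi>0$, and put $u=\xi\sqrt n/m$ and $v=\max\{u,\sqrt u\}$.

A perturbation adds at most $\Lambda\xi$ to the error of a $\Lambda$-stable estimator. Corollary 3 with $\Lambda=\max\{1,\ C\sqrt n/m,\ \sqrt u/\xi\}$ therefore gives error $O(r+\xi+v)$.

For the lower bound, Theorem 2(c) gives the term $r$, and shifting all samples by $\xi$ gives the term $\xi$. So assume $v\ge C'(\xi+r)$ for a large constant $C'$.

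Let $C$ be the constant of Lemma 11 for $z=1/2$ and $\varepsilon=0.1$. We must have $m\le n/C$, since otherwise $u\le C\xi$ and $\sqrt u\le\xi+\sqrt n/m\le\xi+Cr$.

Take $\eta=\xi$ and $b=v/5\ge\max\{\xi,C/\sqrt n\}$. Then
$$mg(b,\xi)\le\frac{2m}\xi\min\{b^2,b\}\le\frac{2mu}{5\xi}=0.4\sqrt n.$$
Lemma 11 gives an increasing map $H$, moving points by at most $\xi$, with $\mathrm{TV}(H(M_0),M_{2b+\xi})<1/2$. Under one of these two laws, any estimator has error greater than $b$ with probability above $1/4$. ∎
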